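# The Least Stateless Constraint Tightening for Probabilistic Recursive Feasibility Under Gaussian Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PRF-MPC planner of Sung et al. stays feasible with probability $1-\gamma$ by tightening its collision constraints. For a Gaussian random-walk obstacle, the tightening grows at least linearly in the horizon $T$. We determine how far it can be reduced by *stateless* safe sets, which depend only on time and the normal component of the current prediction, and must work for every initial obstacle position. For a merge with irrevocable commitment, we find the least tightening to within a factor $1+o(1)$ as $\gamma\to0$, uniformly in $T$, up to an additive term equal to the nominal margin. In one-step standard deviations, it is $(T-1)\sqrt{2\ln(1/\gamma)}$ for $T\ll\gamma^{-4}/\ln(1/\gamma)$ and $C\sqrt T/\gamma^2$ for much longer horizons, where $C\approx2.398$ is an explicit theta-function constant. The same lower bound holds for nested safe sets. When the constraints share a normal, rounding the prediction to a moving grid gives nested sets within a factor of two of this bound.

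## 1. Introduction

A planner that updates its obstacle predictions can find that a maneuver it has begun is no longer allowed. Model Predictive Control (MPC) guards against this by tightening constraints in advance. The tightening removes useful plans, so it is important to know how much is necessary.

Several designs are available. Ono (2012) introduced probabilistic resolvability for unbounded disturbances. Ren et al. (2024) obtain recursive feasibility by assuming that predictions shift little relative to the decrease in their uncertainty. Stamouli et al. (2024) take the union of all safe sets computed so far, which requires storing them. Sung et al. (2026) use the current prediction alone. Their PRF-MPC passes each nominal constraint through a surrogate function, chosen so that successive safe sets are nested with probability $1-\gamma$.

These works give sufficient conditions, and we know of no matching lower bound. In particular, PRF-MPC pays a separate margin for every future update, and it is not clear whether a design that stores nothing can avoid this. We show that it can, but only on horizons beyond roughly $\gamma^{-4}$.

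Our contributions, for the obstacle model in the case study of Sung et al., are as follows.

- We show that no surrogate function gives nested safe sets with tightening sublinear in $T$.
- For a merge problem, we find the asymptotically least tightening over all stateless safe sets, up to the nominal margin. The lower bound concerns actual loss of feasibility and assumes no convexity or monotonicity.
- For constraints with a common normal, we construct stateless nested sets within an asymptotic factor of two of this bound. For fixed small $\gamma$, their tightening is $O(\sqrt T)$.

The lower bound borrows two ideas. One is the first-passage argument behind the Pascal principle, which says that a moving target is hit at least as often as a resting one (Moreau et al., 2003; see also Peres and Sousi, 2012). The other is the linear programming bound of Cohn and Kumar (2007).

*Notation:* $\Psi$ is the standard Gaussian distribution function, $\bar\Psi=1-\Psi$, and $\varphi_s$ is the $\mathcal N(0,s)$ density. Lebesgue measure is $|\cdot|$. Unless stated otherwise, $o(1)$ refers to $\gamma\to0$ and is uniform in the horizon, the safe sets and the initial position. Constants in $O(\cdot)$ are absolute, and those in $O_\eta(\cdot)$ may depend on $\eta$.

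## 2. Problem Statement

### 2.1 Predictions and Safe Sets

The other vehicle (OV) moves in the plane according to $O_{\tau+1}=O_\tau+d+e_\tau$, with independent $e_\tau\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. The ideal predictor has mean $\mu_{t|\tau}=O_\tau+(t-\tau)d$ and covariance $(t-\tau)\Sigma$. Planning takes place at $\tau=0,\dots,n$, where $n=T-1\ge1$.

We treat the unit normals $\mathbf m_t$ as given and put $\sigma_t^2=\mathbf m_t^\top\Sigma\mathbf m_t$. The nominal chance constraint on the position $x$ of the ego vehicle (EV) at time $t>\tau$ is
$$l_{t|\tau}(x):=\mathbf m_t^\top(x-\mu_{t|\tau})+r+\Gamma\sigma_t\sqrt{t-\tau}\le0 ,$$
where $r$ is the safety distance and $\Gamma=\Psi^{-1}(1-\epsilon/T)\ge0$.

A family of safe sets $\widetilde{\mathcal X}_{t|\tau}$ has **tightening** $M$ if
$$\{l_{t|\tau}\le-\sigma_tM\}\subseteq\widetilde{\mathcal X}_{t|\tau}\subseteq\{l_{t|\tau}\le0\}\qquad\text{for all }t,\tau. \tag{1}$$
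It is **stateless** if membership of $x$ is a Borel function of $(x,t,\tau,\mathbf m_t^\top\mu_{t|\tau})$, and this function is the same for every $O_0$. The sets $\{x: g_{t|\tau}(l_{t|\tau}(x))\le0\}$ given by fixed Borel **surrogate functions** $g_{t|\tau}$ are a special case. PRF-MPC uses affine surrogates.

### 2.2 Recursive Feasibility Requirements

We consider two requirements. Each must hold with probability at least $1-\gamma$ for every $O_0$.

**Set inclusion.** We have $\widetilde{\mathcal X}_{t|\tau}\subseteq\widetilde{\mathcal X}_{t|\tau+1}$ for all $t\le T$ and $\tau\le t-2$. This is the condition of Sung et al., and it gives recursive feasibility for any EV dynamics.

**Merge feasibility.** The following MPC problem is feasible at every planning step. The EV waits on a separate ramp. At any step it may commit, irrevocably, to entering the lane at a point $p$ at time $T$. Plans that merge must satisfy $p\in\widetilde{\mathcal X}_{T|\tau}$, and the cost is the waiting time.

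The merge problem is always feasible at $\tau=0$, and the planner commits as soon as $p$ is accepted. Feasibility is therefore lost exactly when $p$ is accepted at one step and rejected at the next.

Let $M_{\rm inc}$ and $M_{\rm mrg}$ be the infimal tightenings of stateless families meeting the two requirements. Set inclusion implies merge feasibility, so $M_{\rm mrg}\le M_{\rm inc}$.

### 2.3 Surrogate Functions and Their Limitation

With $\bar\gamma=2\gamma/(nT)\le1/2$, the tightening of PRF-MPC lies between $n\Psi^{-1}(1-\bar\gamma)-\Gamma(\sqrt T-1)$ and $n\Psi^{-1}(1-\bar\gamma)$. A different surrogate gains little.

**Lemma 1.** *If safe sets given by surrogate functions satisfy set inclusion, then*
$$M\ge n\Psi^{-1}\big((1-\gamma)^{1/n}\big)-\Gamma(\sqrt T-1).$$

The proof is in Appendix A.1. For fixed $\gamma$ and $\epsilon$, PRF-MPC is thus within a factor tending to $\sqrt2$ of the best surrogate as $T\to\infty$.

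## 3. Random Walk Formulation

### 3.1 Rules

The normalized constraint value
$$X_\tau=l_{T|\tau}(p)/\sigma_T-\Gamma\sqrt{T-\tau}$$
is a random walk with $\mathcal N(0,1)$ steps and arbitrary initial value. We write $\mathbb P_z$ for its law when $X_0=z$.

A **rule of width** $w$ is a sequence of Borel rejection sets with $(w,\infty)\subseteq A_k\subseteq(0,\infty)$ for $0\le k\le n$. Step $k$ is

- a **revocation** if $X_k\notin A_k$ and $X_{k+1}\in A_{k+1}$;
- a **release** if $X_k\in A_k$ and $X_{k+1}\notin A_{k+1}$.

The rule is **reliable** if $\mathbb P_z(\text{some revocation})\le\gamma$ for all $z\in\mathbb R$. The least width of a reliable rule will be expressed through
$$v=\sqrt{2\ln(1/\gamma)},\qquad \theta=\sum_{j\in\mathbb Z}e^{-\pi j^2},\qquad \beta=\frac{\pi\sqrt{2\pi}}{8\theta^2}\approx0.834,$$
$$\kappa_s=\frac1v+\beta\gamma^2\sqrt s,\qquad F=\sum_{k=0}^{n-1}\frac1{\kappa_k}. \tag{2}$$
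We also put $C=2/\beta\approx2.398$.

### 3.2 Advancing and Pausing

A threshold can advance by $v$ in one step at little risk. It can also pause. A pause of $\ell$ steps costs at most about $\sqrt{8\ell/\pi}$ times the density of the walk at the threshold. This cost is sublinear in $\ell$, so a few long pauses are better than steady slow motion. Around time $s$, we place the pauses $\sqrt{2\pi s}$ apart, and the threshold then spends $\kappa_s$ steps per unit distance.

**Lemma 2.** *For sufficiently small $\gamma$ and every $n$:*

*(a) There are $0=b_0\le\dots\le b_n\le(1+o(1))F$ such that the rule $A_k=(b_k,\infty)$ is reliable.*

*(b) There are Borel functions with $z\le B_k(z)\le z+(2+o(1))F$ such that, from every start, $B_k(X_k)$ is nonincreasing in $k$ with probability at least $1-\gamma$.*

The proof is in Appendix A.2.

### 3.3 A Bound for Every Rule

To show that no other arrangement is better, we need a packing inequality. Let $G(x)=e^{-\pi x^2}$.

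**Lemma 3.** *For every $\eta>0$ there are $\delta_0>0$ and $H_0\ge1$ with the following property. If a nonnegative measure $\nu$ on an interval of length $\Lambda$ satisfies $\nu*G\le1$ on $\mathbb R$, then*
$$\sum_J\nu(J)^2\le(1+\eta)(\Lambda+H_0)/\theta^2$$
*for any disjoint intervals $J$ of length at most $\delta_0$.*

Masses $1/\theta$ at consecutive integers show that the constant is sharp. The proof is in Appendix A.3.

**Lemma 4.** *Every reliable rule has width at least $(1-o(1))F$.*

The proof is in Appendix A.4. It shows that any rule must pay, in revocation probability, for the time it spends near each location. Lemma 3 limits how much time this probability can buy.

## 4. Optimal Recursively Feasible Tightening

**Theorem 1.** *In the model of Section 2, the following hold as $\gamma\to0$, uniformly in $T\ge2$ and $\Gamma\ge0$.*

*(a) The least stateless tightening for the merge problem satisfies*
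$$(1-o(1))F-\Gamma\sqrt T\le M_{\rm mrg}\le(1+o(1))F+\Gamma\sqrt T .$$
*An affine surrogate attains the upper bound.*

*(b) The same lower bound holds for $M_{\rm inc}$. If all normals $\mathbf m_t$ are equal, then $M_{\rm inc}\le(2+o(1))F$.*

*Proof.* Take a stateless family with tightening $M$ that meets either requirement. Let $A_\tau$ be the set of values of $X_\tau$ for which $p$ is rejected. By (1),
$$(0,\infty)\subseteq A_\tau\subseteq(-M-\Gamma\sqrt T,\infty).$$
After a translation, this is a reliable rule of width $M+\Gamma\sqrt T$. Lemma 4 gives both lower bounds.

For the upper bound in (a), take the schedule of Lemma 2(a) and set
$$g_{T|\tau}(l)=l+\sigma_T\big(b_n-b_\tau+\Gamma\sqrt T-\Gamma\sqrt{T-\tau}\big).$$
This rejects $p$ exactly when $X_\tau>b_\tau-b_n-\Gamma\sqrt T$, which is a translate of a reliable rule. Its tightening is at most $b_n+\Gamma\sqrt T$. The other stages keep their nominal sets.

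For (b), a common normal $\mathbf m$ gives
$$l_{t|\tau}(x)=\sigma_T X_\tau+\mathbf m^\top\big(x-p+(T-t)d\big)+\Gamma\sigma_T\sqrt{t-\tau}.$$
Define the safe sets by replacing $X_\tau$ with $B_\tau(X_\tau)$ from Lemma 2(b). They are stateless and have tightening $(2+o(1))F$. Whenever $B_\tau(X_\tau)$ is nonincreasing, they are nested for all $t$ simultaneously. ∎

The long-horizon constant is also the worst case over all Gaussian update schedules.

**Corollary 1.** *Let $X$ have any finite number of independent centered Gaussian steps, with total variance $V$. Then there is a reliable threshold rule of width at most $(C+o(1))\sqrt V/\gamma^2$, uniformly in the number of steps and their variances. The constant $C$ cannot be reduced.*

The proof is in Appendix A.5.

*Remark 1 (different normals).* Write $O_\tau-\tau d=\Sigma^{1/2}Z_\tau$. The random part of $l_{t|\tau}/\sigma_t$ is $c_1Z^1_\tau+c_2Z^2_\tau$, for a unit vector $c$ depending on $t$. Replace each $c_iZ^i_\tau$ by $|c_i|B_\tau(\operatorname{sgn}(c_i)Z^i_\tau)$, with $B$ built for tolerance $\gamma/4$. A union bound over the four walks $\pm Z^i$ gives set inclusion with tightening $O(F)$. These sets read both coordinates of the current prediction, and we do not claim the lower bound for that larger class.

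*Remark 2 (memory).* Statelessness is essential to the lower bound. A merge rule that knows whether the EV has committed can use hysteresis. It first accepts when $X_\tau\le-\Gamma\sqrt T-u$, and then keeps accepting while $X_\tau\le-\Gamma\sqrt T$. By Lévy's inequality, $u=\sqrt n\,\Psi^{-1}(1-\gamma/2)$ suffices. On long horizons, one stored bit thus replaces the factor $\gamma^{-2}$ by one of order $\sqrt{\ln(1/\gamma)}$.

## 5. Case Study

We evaluate the bounds analytically.

*Lane-change parameters:* Sung et al. use $T=9$, $\epsilon=0.05$ and $\gamma=0.1$, so $\Gamma\approx2.539$. The tightening of PRF-MPC is about $8(2.773)-2(2.539)\approx17.1$. Lemma 1 gives about $8(2.224)-2(2.539)\approx12.7$. A better surrogate can therefore remove at most 26% of the tightening while preserving set inclusion.

*Dependence on the horizon:* Let $T_\gamma=\gamma^{-4}/\ln(1/\gamma)$. By (2), $F\sim nv$ when $T/T_\gamma\to0$, and $F\sim C\sqrt T/\gamma^2$ when $T/T_\gamma\to\infty$. For fixed $\epsilon$ and $\ln T=o(\gamma^{-4})$, the term $\Gamma\sqrt T$ is $o(F)$. Table 1 gives the leading terms under these conditions, as $\gamma\to0$ and $T\to\infty$.

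**Table 1.** Tightening in one-step standard deviations.

| Safe sets and requirement | $T\ll T_\gamma$ | $T\gg T_\gamma$ |
|---|---|---|
| PRF-MPC | $T\sqrt{2\ln(T^2/\gamma)}$ | same |
| Any surrogate, inclusion | at least $T\sqrt{2\ln(T/\gamma)}$ | same |
| Best stateless, merge | $T\sqrt{2\ln(1/\gamma)}$ | $C\sqrt T/\gamma^2$ |
| Best stateless, inclusion, common normal | 1 to 2 times the row above | 1 to 2 times the row above |

Below $T_\gamma$, PRF-MPC is within a factor $3+o(1)$ of every stateless design. Far above $T_\gamma$, the rounded sets improve on it by an unbounded factor. Since $T_\gamma$ is in the thousands for $\gamma=0.1$, the result for short maneuvers is mainly a limitation on stateless designs.

## 6. Conclusion

We have determined the least stateless tightening for a merge under Gaussian random-walk predictions, asymptotically in $\gamma$ and up to the nominal margin. For set inclusion with a common normal, we have determined it within a factor of two. Closing this factor, and extending the lower bound to rules that read both coordinates, remain open.

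## Appendix A. Proofs

In A.2 and A.4 we fix $\eta\in(0,1/10)$, let $\gamma\to0$, and finally let $\eta\to0$. Since $F\ge n/\kappa_n$,
$$v\sqrt n/F\le n^{-1/2}+\beta\gamma^2v=o(1)\qquad\text{for }n>v. \tag{3}$$

### A.1 Proof of Lemma 1

Let $a_\tau=\sup\{z:g_{T|\tau}(\sigma_Tz)\le0\}$, which lies in $[-M,0]$ by (1). Inclusion forces the supremum of $\mathbf m_T^\top x$ over $\widetilde{\mathcal X}_{T|\tau}$ to be nondecreasing in $\tau$. This means that
$$X_{\tau+1}-X_\tau\le u_\tau:=a_{\tau+1}-a_\tau+\Gamma\big(\sqrt{T-\tau}-\sqrt{T-\tau-1}\big).$$
By independence and the log-concavity of $\Psi$,
$$1-\gamma\le\prod_{\tau<n}\Psi(u_\tau)\le\Psi\Big(\frac1n\sum_{\tau<n}u_\tau\Big)^n.$$
Finally, $\sum_\tau u_\tau\le M+\Gamma(\sqrt T-1)$. ∎

### A.2 Proof of Lemma 2

If $n\le v$, take $b_k=kv$ and $B_k(z)=z+(n-k)v$. Either kind of failure requires a step larger than $v$, which has probability at most $n\bar\Psi(v)\le\gamma/\sqrt{2\pi}$. Also $nv=(1+o(1))F$. From now on, let $n>v$.

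*Construction.* For $j\ge0$, put $s_j=n(1+\eta)^{-j}$ and $R_j=2\sqrt{s_j(j+v^2)}$. For small $\gamma$, the sequence $R_j$ is decreasing. Block $j$ consists of the steps $k\ge1$ with $s_{j+1}\le k<s_j$.

At step 0, the threshold advances by $v$. At the first step of block $j$, it jumps by $3R_j$. For the rest of that block, it repeats a cycle of $a$ advances by $v$ followed by $\ell$ steps of pause. With $s=s_j$ and $D=\sqrt{2\pi s}$, these numbers are
$$a=\lceil D/v\rceil,\qquad \ell=\Big\lfloor(1-3\eta)\frac{\pi\gamma^2D^2}{8\theta^2}\Big\rfloor=\big\lfloor(1-3\eta)\beta\gamma^2D\sqrt s\big\rfloor .$$

*Width.* A cycle takes $1/v+\ell/(av)\ge(1-4\eta)\kappa_s$ steps per unit distance. Indeed, for $s\le\gamma^{-3}$ we have $\kappa_s=(1+o(1))/v$, and for larger $s$ the rounding in $a$ and $\ell$ is negligible. Since $\kappa_s\ge\kappa_k$ within the block, complete cycles contribute at most $F/(1-4\eta)$ to $b_n$. Step 0, the jumps and the incomplete cycles contribute $O_\eta(v\sqrt n)$, which is $o(F)$ by (3).

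*Only one block matters.* Fix the start $z$. Let $\mathcal G$ be the event that $|X_k-z|\le R_j$ for all $j$ and all $k\le2s_j$. The Gaussian maximal inequality gives
$$\mathbb P_z(\mathcal G^c)\le\sum_{j\ge0}2e^{-j-v^2}\le4\gamma^2.$$
On $\mathcal G$, a revocation at step $k$ of block $j$ requires $b_k,b_{k+1}\in[z-R_j,z+R_j]$. So it cannot occur at a jump. The jumps separate the blocks, so it can occur in at most one block, determined by $z$. In that block, $\varphi_k\le\sqrt{1+\eta}\,\varphi_s$.

*Advances.* An advance at step $k$ is a revocation with probability
$$\int_0^\infty\varphi_k(b_k-u-z)\bar\Psi(v+u)\,du.$$
These $b_k$ form a progression with spacing $v$, so $\sum_k\varphi_s(b_k-u-z)\le\varphi_s(0)+1/v\le1$. The total over the block is at most $2\varphi_1(v)/v^2=o(\gamma)$. Step 0 contributes at most $\bar\Psi(v)=o(\gamma)$.

*Pauses.* Consider a pause at level $b$ that begins at time $k$. By Lévy's inequality, it contains a revocation with probability at most
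$$\int_{\mathbb R}\varphi_k(b+u-z)\,2\bar\Psi(|u|/\sqrt\ell)\,du,\qquad\text{and}\qquad\int_{\mathbb R}2\bar\Psi(|u|/\sqrt\ell)\,du=\sqrt{8\ell/\pi}.$$
The pause levels have spacing $av\ge D$. By Poisson summation, a periodic sum of Gaussians is largest at its centers. Hence $\sum_i\varphi_s(y+iav)\le\sum_i\varphi_s(iD)=\theta/D$ for all $y$. The pauses therefore contribute at most
$$\sqrt{1+\eta}\,\sqrt{8\ell/\pi}\;\theta/D\le\sqrt{(1+\eta)(1-3\eta)}\,\gamma\le(1-\eta)\gamma .$$
The total revocation probability is at most $(1-\eta/2)\gamma$ for small $\gamma$. This proves (a).

*Rounding.* Put $L=b_n+3R_0$ and
$$B_k(z)=b_n+L\big\lceil(z-b_k)/L\big\rceil .$$
Then $0\le B_k(z)-z\le2b_n+3R_0$, and $R_0=o(F)$ by (3). An increase of $B_k(X_k)$ is a revocation for one of the translated schedules $(b_k+iL)_k$, $i\in\mathbb Z$. On $\mathcal G$, this requires $[iL,iL+b_n]$ to meet $[z-R_0,z+R_0]$, which holds for at most one $i$. The failure probability is at most $(1-\eta/2)\gamma+4\gamma^2\le\gamma$. This proves (b). ∎

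### A.3 Proof of Lemma 3

We use the one-dimensional auxiliary function of Cohn and Kumar (2007, Proposition 9.6); see also Cohn and de Courcy-Ireland (2018). We verify the properties we need. Define the continuous, integrable, even function
$$h(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{j\ne0}G(j)\left[\frac1{(x-j)^2}-\frac{2\pi j^2}{x(x-j)}+\frac{2\pi j^2-1}{x^2}\right].$$

*Positive definiteness.* Each term is a multiple of a product of two shifted sinc functions. So $\hat h(t)=\int h(x)e^{-2\pi ixt}dx$ vanishes for $|t|\ge1$. For $0\le t\le1$, termwise transformation gives
$$\hat h(t)=2\sum_{j\ge1}G(j)\left[j(y_j-\sin y_j)-\frac{y_j(1-\cos y_j)}{2\pi j}\right],\qquad y_j=2\pi j(1-t).$$
For $y\ge0$ we have $3(y-\sin y)\ge y(1-\cos y)$, because $y-3\sin y/(2+\cos y)$ vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2$. Hence $\hat h\ge0$.

*Values at zero.* Differentiating $\sum_je^{-\pi aj^2}=a^{-1/2}\sum_je^{-\pi j^2/a}$ at $a=1$ gives $2\pi\sum_jj^2G(j)=\theta/2$. Consequently,
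$$\int h=\theta/2=G(0)-h(0). \tag{4}$$

*The bound $h\le G$.* Take the Hermite interpolant of $e^{-\pi u}$ with double nodes $1,4,\dots,N^2$, and let $h_N(x)$ be its value at $u=x^2$. The remainder formula gives $h_N\le G$. Put
$$P_N=\prod_{j=1}^N(1-x^2/j^2),\qquad Q_N=\prod_{j>N}(1-x^2/j^2),\qquad a_N=x^2GQ_N^2.$$
Since $P_NQ_N=\sin(\pi x)/(\pi x)$, partial fractions give
$$h_N(x)=P_N(x)^2\sum_{0<|j|\le N}\left[\frac{a_N(j)}{(x-j)^2}+\frac{a_N'(j)}{x-j}\right].$$
For $|j|\le N$, we have $0<Q_N(j)\le1$ and $|Q_N'(j)|\le4|j|$. Also $Q_N\to1$ and $Q_N'\to0$ pointwise. Dominated convergence gives $h_N(x)\to h(x)$ for noninteger $x$, with the two series agreeing term by term. By continuity, $h\le G$ everywhere.

*The inequality.* Write $\langle\nu,\nu'\rangle=\iint h(x-y)\,d\nu(x)\,d\nu'(y)$, which is a positive semidefinite form. Let $m$ be the mass of $\nu$ and $S=\sum_J\nu(J)^2$. Fix a small $\eta'>0$. By (4), we can choose $\delta_0$ so that $G-h\ge(1-\eta')\theta/2$ on $[-\delta_0,\delta_0]$. Then
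$$m\ge\iint G(x-y)\,d\nu\,d\nu\ge(1-\eta')\tfrac\theta2S+\langle\nu,\nu\rangle .$$

Choose $R$ with $\int_{|x|>R}|h|\le\eta'\theta/2$. Let $\nu'$ be Lebesgue measure on the given interval, enlarged by $R$ at each end. For $H_0=\max\{1,4R\|h\|_1/\theta\}$,
$$\langle\nu,\nu'\rangle\ge(1-\eta')\tfrac\theta2m,\qquad\langle\nu',\nu'\rangle\le(1+\eta')\tfrac\theta2(\Lambda+H_0).$$
The Cauchy–Schwarz inequality now yields
$$m\ge(1-3\eta')\frac\theta2\Big(S+\frac{m^2}{\Lambda+H_0}\Big).$$
Maximizing over $m$ gives $S\le(\Lambda+H_0)/((1-3\eta')^2\theta^2)$. Taking $\eta'$ small enough proves the lemma. ∎

### A.4 Proof of Lemma 4

Fix a reliable rule of width $w$.

**Step 1: a witness event for each step.** A *cell* is an interval $[i,i+1)$ with $i\in\mathbb Z$. At step $k$, a cell $c$ is *free* if $|c\setminus A_k|\ge\eta$, and *blocked* if $|c\cap A_{k+1}|\ge\eta$.

Suppose an interval contains a free cell and a blocked cell. We claim that it contains a window $W_k$, an interval of length at most $v$, for which one of the following holds. Here $\lambda_k=\int\mathbb P(E_k\mid X_k=z)\,dz$.

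- The event $E_k=\{X_k\in W_k,\ \text{revocation at step }k\}$ has $\lambda_k\ge\gamma^{1-\eta}$.
- The event $E_k=\{X_k\in W_k,\ \text{release at step }k\}$ has $\lambda_k\ge\lambda:=(1-4\eta)v$.

Take a closest free and blocked pair in the interval, possibly the same cell, and put $\bar v=\lfloor(1-\eta)v\rfloor$. If fewer than $\bar v$ cells lie between them, let $W_k$ be the free cell. Then
$$\lambda_k\ge\eta^2\varphi_1(\bar v+1)=\gamma^{(1-\eta)^2+o(1)}\ge\gamma^{1-\eta}.$$
Otherwise, let $W_k$ consist of $\bar v$ consecutive cells between them. None of these is free or blocked. The Lebesgue mass that leaves $W_k$ in one step is at most $\mathbb E|X_1-X_0|\le1$. Hence
$$\lambda_k\ge|W_k|-|W_k\setminus A_k|-|W_k\cap A_{k+1}|-1\ge(1-2\eta)\bar v-1\ge\lambda .$$

**Step 2: the case $n\le v^5$.** The interval $[-1,w+2]$ contains a free and a blocked cell at every step, so it contains witness windows for all steps. If an interval $I$ contains $W_k$ with clearance $\sqrt{vn}$ on each side, then
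$$\int_I\mathbb P_z(E_k)\,dz\ge(1-o(1))\lambda_k.$$
For a revocation witness, choosing $|I|\le3v^3$ would give $(1-o(1))\gamma^{1-\eta}\le3v^3\gamma$, which is false for small $\gamma$. So all witnesses are releases.

A path without revocations has at most one release. The expected number of releases is therefore at most $1+n\gamma$ from every start. Summing over $k$ gives
$$(1-o(1))n\lambda\le(1+n\gamma)(w+3+2\sqrt{vn}).$$
Thus $w\ge(1-5\eta)nv\ge(1-5\eta)F$. From now on, let $n>v^5$.

**Step 3: locating the witnesses.** Define
$$\rho_k(z)=\mathbb P_z(X_k\in A_k),\qquad q_k(z)=\mathbb P_z(X_i\in A_i\text{ for all }i\le k),$$
and $y_k=\inf\{z:q_k(z)\ge1/2\}$. Reliability gives $q_k\le\rho_k\le q_k+\gamma$. It follows that $y_k$ is nondecreasing and $0\le y_k\le w+\sqrt n$. For $k\ge1$, the function $\rho_k$ is continuous, so $1/2\le\rho_k(y_k)\le1/2+\gamma$.

At step $k\ge1$, some free cell meets $[y_k-2\sqrt k,y_k+2\sqrt k]$. Otherwise,
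$$1-\rho_k(y_k)\le2\bar\Psi(2)+\eta(4\sqrt k+2)/\sqrt{2\pi k}<0.3,$$
a contradiction. In the same way, some blocked cell meets $[y_{k+1}-2\sqrt{k+1},y_{k+1}+2\sqrt{k+1}]$.

Take $\delta_0$ and $H_0$ from Lemma 3, and put $\delta=\min\{\delta_0,\eta^2\}$ and $H=(H_0+4)/\eta$. For an integer $s\ge v^4$, let
$$D=\sqrt{2\pi s},\qquad K=\lceil HD\kappa_s\rceil,\qquad\Delta=y_{s+K}-y_s,$$
and assume $s+K\le n$. Since $K=o(s)$, each step $k\in[s,s+K)$ has a witness window in $[y_s-D,y_{s+K}+D]$.

Partition the line into *bins* of length $\delta D$. Call a window *interior* if its distance from every bin endpoint is at least $\eta\delta D/4$. Under a uniform shift of the partition, a given window fails to be interior with probability at most $\eta/2+v/(\delta D)\le\eta$. Fix a shift for which at least $(1-\eta)K$ of the steps have interior windows. Let $N_J$ count those whose windows lie in bin $J$.

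**Step 4: time spent in one bin.** Let $f(z)$ be the probability of a revocation at some step $k\ge s$, given $X_s=z$. Put $\nu(I)=\int_If$. Reliability gives
$$\varphi_s*f\le\gamma,\qquad\text{and hence}\qquad\nu(I)\le3\gamma D\ \text{ for intervals with }|I|\le D. \tag{5}$$
We claim that
$$\sqrt{N_J}\le(1+o(1))\Big(\sqrt{\pi/8}\;\nu(J)+\sqrt{\delta D/\lambda}\Big). \tag{6}$$

Use the finite measure $\mathbb Q=\int_J\mathbb P(\,\cdot\mid X_s=z)\,dz$. Let $\zeta$ be the first time $j>s$ such that step $j-1$ is a revocation, so that $\mathbb Q(\zeta<\infty)=\nu(J)$. Let $k_1<\dots<k_N$ be the $N=N_J$ steps counted in $J$.

For each such $k$, the $\mathbb Q$-density of $X_k$ is at most 1. It is $1-o(1)$ on $W_k$, because the window is interior and $K=o(s)$. For $j<k$, the conditional density of $X_k$ given the path up to time $j$ is at most $(2\pi(k-j))^{-1/2}$. Splitting $E_k$ according to $\zeta$ gives
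$$1-o(1)\le\frac{\mathbb Q(E_k)}{\lambda_k}\le\alpha_k+\sum_{j<k}\frac{\mathbb Q(\zeta=j)}{\sqrt{2\pi(k-j)}},\qquad\alpha_k:=\frac{\mathbb Q(E_k,\ \zeta\ge k)}{\lambda_k}\in[0,1]. \tag{7}$$

Among steps $k\in[s,\zeta]$, a path has at most $\mathbf 1\{\zeta<\infty\}$ revocations and at most $1+\mathbf 1\{\zeta<\infty\}$ releases. By (5),
$$\sum_i\alpha_{k_i}\le t:=\frac{\delta D+\nu(J)}\lambda+\frac{\nu(J)}{\gamma^{1-\eta}}=(1+o(1))\frac{\delta D}\lambda .$$

Multiply (7) at $k=k_i$ by $\omega_i=(N+1-i)^{-1/2}$ and sum over $i$. Comparison with $\int x^{-1/2}dx$ gives $\sum_i\omega_i\ge2\sqrt N-2$ and $\sum_i\omega_i\alpha_{k_i}\le2\sqrt t$. For fixed $j$, let $N'$ be the number of $k_i$ that exceed $j$. These are distinct integers, so
$$\sum_{k_i>j}\frac{\omega_i}{\sqrt{k_i-j}}\le\sum_{i=1}^{N'}\frac1{\sqrt{i(N'+1-i)}}\le\int_0^{N'}\frac{dx}{\sqrt{x(N'-x)}}\le\pi .$$
Therefore
$$(1-o(1))(2\sqrt N-2)\le2\sqrt t+\sqrt{\pi/2}\,\nu(J).$$
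Since $s\ge v^4$ forces $t\to\infty$, this proves (6).

**Step 5: summing over bins and time.** The bins that meet $[y_s-D,y_{s+K}+D]$ form an interval of length $\Lambda\le\Delta+4D$. Restrict $f$ to this interval. By (5), the measure $\gamma^{-1}f(Du)\,du$ satisfies the hypothesis of Lemma 3. Thus
$$\frac\pi8\sum_J\nu(J)^2\le(1+\eta)\beta\gamma^2\sqrt s\,(\Lambda+H_0D).$$

Now square (6) and sum over these bins. The terms $\delta D/\lambda$ sum to $\Lambda/((1-4\eta)v)$. By (5), the cross terms sum to at most
$$O\big(\gamma\sqrt{\delta D/v}\big)(\Lambda+D)=O(\eta)\,\kappa_s(\Lambda+D),$$
where we used $\delta\le\eta^2$ and $2\gamma\sqrt{D/v}\le1/v+\gamma^2D$. Since $\sum_JN_J\ge(1-\eta)K$, we obtain
$$K\le(1+O(\eta))\,\kappa_s\big(\Delta+(H_0+4)D\big).$$
The choice of $H$ gives $\kappa_s(H_0+4)D\le\eta K$. Hence
$$y_{s+K}-y_s\ge(1-O(\eta))\frac K{\kappa_s}\ge(1-O(\eta))\sum_{k=s}^{s+K-1}\frac1{\kappa_k}.$$

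Apply this to consecutive blocks, starting from $s=\lceil v^4\rceil$. The omitted initial steps contribute $O(v^5)$ to $F$, whereas $F\ge(1-o(1))v^6$. The final incomplete block contributes $O_\eta(\sqrt n)$, which is $o(F)$ by (3). Telescoping gives
$$w+\sqrt n\ge(1-O(\eta)-o(1))F.$$
Using (3) once more and letting $\eta\to0$ completes the proof. ∎

### A.5 Proof of Corollary 1

Rescale so that $V=1$, and leave the threshold unchanged at steps of zero variance. Let $0=V_0<\dots<V_n=1$ be the remaining cumulative variances.

Take the schedule of Lemma 2(a) for $N$ unit-variance steps. By (2), its width is at most $(1+o(1))(C\sqrt N/\gamma^2+v)$. Sample the walk and the schedule at times $\lfloor NV_i\rfloor$, and divide both by $\sqrt N$. The sampled rule is reliable, because a sampled revocation implies a revocation of the original rule.

As $N\to\infty$, the rescaled thresholds converge along a subsequence, and the sampled walks converge in law to $X$. The initial threshold is always zero and $X_1,\dots,X_n$ have densities. So the revocation probability converges for every start. The limiting rule is reliable and has width at most $(C+o(1))/\gamma^2$.

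For sharpness, take equal variances. Then $F/\sqrt n\to C/\gamma^2$ as $n\to\infty$, and Lemma 4 applies uniformly in $n$. ∎
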